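# The smoothed complexity of swap search for semi-supervised clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many swaps the local search for Euclidean $k$-means with must-links and cannot-links can make on $n$ Gaussian-perturbed points. The constraints are fixed before the perturbation, and the initial clustering may be chosen after it. For fixed $k\ge3$, dimension and noise level, and $n$ a multiple of $k$, the answer is $2^{\Theta(\sqrt n)}$. The upper bound holds for all constraints. The lower bound holds for one cannot-link graph of bounded degree, for every pivot rule, and for every choice of the unperturbed points. In particular, it applies to three clusters of independent standard normal points on a line. With two clusters in fixed dimension, the expected number of swaps is polynomial.

**Keywords** Semi-supervised clustering · Instance-level constraints · Local search · Kempe chains · Smoothed analysis

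## 1 Introduction

This paper concerns $k$-means clustering with instance-level constraints. A must-link places two patterns in the same cluster, and a cannot-link places them in different clusters (Wagstaff et al. 2001). When cannot-links are enforced strictly, a pattern often cannot be moved on its own. Xia (2008) therefore used a larger move, which exchanges between two clusters a whole connected set of cannot-linked patterns. In graph coloring such a set is called a Kempe chain.

Xia's global optimization method repeats these swaps until it reaches a local minimum, and it does so before every concavity cut. The search was shown there to be finite, but its number of iterations was left as a parameter in the complexity estimate. Swaps of the same kind are the basis of the recent heuristic of Ren and Deng (2026).

Without constraints, much is known about the length of local search. Lloyd's method can take exponentially many steps in the plane (Vattani 2011). The Hartigan–Wong method, which moves one pattern at a time, can do so on the line under a suitable pivot rule (Manthey and van Rhijn 2024). Both examples use a number of clusters proportional to $n$.

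The usual explanation of the speed seen in practice is smoothed analysis (Spielman and Teng 2004), in which the data receive Gaussian noise of standard deviation $\sigma$. Lloyd's method then takes polynomially many steps in expectation (Arthur et al. 2011). The Hartigan–Wong method takes at most $k^{12kd}\,\mathrm{poly}(n,k,d,1/\sigma)$ expected steps in dimension $d$ (Manthey and van Rhijn 2024). Both bounds hold for the worst initial clustering, chosen after the noise.

We show that cannot-links change this behavior, and we determine by how much. For arbitrary constraints, the longest run has expected length at most $k^{O(\sqrt n)}d/\sigma^2$ (Theorem 1). For fixed $k\ge3$, $d$ and $\sigma$, and $n$ a multiple of $k$, we give a matching lower bound on a cannot-link graph of bounded degree (Theorem 3). Wherever the unperturbed points lie in the unit cube, with high probability there is an initial clustering from which *every* pivot rule needs $2^{\Omega(\sqrt n)}$ swaps. The data may even be a well-separated Gaussian mixture for which all constraints are correct. For fixed $k$ and $d$, we also prove a bound that is polynomial in the number of possible chains (Theorem 2).

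The closest earlier lower bound is due to Michel and Scott (2024). They found runs of length $2^{\Omega(\sqrt n)}$ for the 3-FLIP algorithm for Max-Cut with random weights. We take from them the idea of tuning the weights of a binary counter by random subset sums. Their runs start from a random cut, but the greedy pivot rule avoids them. Our start depends on the data, but no pivot rule avoids the long run. Our upper bounds combine linear independence with a union bound, as in Etscheid and Röglin (2017). The additional step in Theorem 1 is to count the partitions that lie in a given subspace.

Section 2 fixes the model. Section 3 proves the upper bounds and Sect. 4 the lower bound. Section 5 applies them to some families of instances.

## 2 The mathematical model

Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$ be the patterns and let $k\ge2$. Every cluster uses the Euclidean metric. If cluster $j$ has $n_j$ patterns with sum $\mathbf S_j$, the sum of squared errors is
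$$\mathrm{SSE}=\sum_{i=1}^n\|\mathbf a_i\|^2-\sum_{j:\,n_j>0}\frac{\|\mathbf S_j\|^2}{n_j}.\tag{1}$$

**Swaps.** A *must-link closure* is a class of the equivalence relation generated by the must-links. The *cannot-link graph* $G$ has these closures as vertices, and two closures are adjacent if they contain a cannot-linked pair. A feasible clustering is a proper coloring of $G$ with $k$ labels.

For two labels $j\ne l$, a $\{j,l\}$-*chain* is a connected component of the subgraph induced by the vertices labeled $j$ or $l$. A *swap* exchanges the two labels on one chain. These are the moves of Xia (2008, Sects. 3.4.2 and 4.2.1). Moving a single closure is the case of a chain with one vertex.

**Runs.** A *run* is a sequence of swaps, each of which strictly decreases SSE. It is *complete* if it cannot be extended. We define two quantities:

- $T$ is the largest length of a run from any feasible clustering.
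- $T_*$ is the maximum, over feasible initial clusterings, of the length of a shortest complete run.

Thus $T_*\le T\le k^n$. An upper bound on $T$ and a lower bound on $T_*$ both apply to all pivot rules.

**The perturbation.** The patterns are independent, with $\mathbf a_i\sim N(\hat{\mathbf a}_i,\sigma^2I)$, means $\hat{\mathbf a}_i\in[0,1]^d$, and $0<\sigma\le1$. The constraints do not depend on the noise. The *smoothed complexity* is the supremum of $\mathbb E\,T$ over means and constraints.

## 3 The upper bounds

We treat arbitrary constraints in Sect. 3.1 and constraints with few chains in Sect. 3.2. Both proofs use the following estimate. Let $\mathbf x\in\mathbb R^n$ be the vector of first coordinates of the patterns.

**Lemma 1** *Let $V_0\subset\dots\subset V_r\subseteq\mathbb R^n$ be fixed subspaces with $V_t=V_{t-1}+\mathbb R\mathbf u_t$ and $\delta_t=\operatorname{dist}(\mathbf u_t,V_{t-1})>0$. Let $\varphi_1,\dots,\varphi_r$ be functions of the data. Suppose that, given the other coordinates and the projection of $\mathbf x$ onto $V_{t-1}$, the function $\varphi_t$ is a quadratic polynomial in $\mathbf u_t^T\mathbf x$ whose leading coefficient has absolute value at least $4/n$. Then*
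$$\Pr\big(|\varphi_t|\le\varepsilon\text{ for all }t\big)\le\frac{(\sqrt{n\varepsilon}/\sigma)^r}{\delta_1\cdots\delta_r}.$$

*Proof* The conditioning at step $t$ determines $\varphi_1,\dots,\varphi_{t-1}$. It leaves $\mathbf u_t^T\mathbf x$ Gaussian with standard deviation $\sigma\delta_t$. The set on which the polynomial lies in $[-\varepsilon,\varepsilon]$ has length at most $\sqrt{2n\varepsilon}$. So the conditional probability is at most $\sqrt{n\varepsilon}/(\sigma\delta_t)$, and we multiply these bounds. □

Merging two clusters never decreases SSE. Hence both clusters involved in a swap of a run are nonempty after that swap.

### 3.1 Arbitrary constraints

**Theorem 1** *For all $n$, $k$, $d$, $\sigma$, means and constraints,*
$$\mathbb E\,T\le 3n^4d\,\sigma^{-2}\,k^{12\lceil\sqrt n\rceil+2}.$$

*Proof* Put $r=\lceil\sqrt n\rceil$ and $W=k^{2r}$. We ignore labels and regard a clustering as a partition into nonempty parts. The number of parts never decreases along a run. So a run consists of at most $k$ *phases*, in each of which this number is constant.

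Within a phase, a swap replaces two parts $C,C'$ by two nonempty parts $D,D'$ with the same union. Call two feasible partitions *adjacent* if they are related by such a swap, improving or not. Adjacency does not depend on the data, and a partition has at most $nk$ neighbors.

Let $P_0,\dots,P_t$ be feasible partitions with $q$ parts each. Let $V_t$ be the span of the indicator vectors of all their parts. Let $F_t$ be the set of feasible partitions with $q$ parts whose indicator vectors all lie in $V_t$. We call $(P_0,\dots,P_r)$ a *witness* if, for each $t\ge1$, the partition $P_t$ is outside $F_{t-1}$ and is adjacent to a member of $F_{t-1}$.

Since $\mathbf 1_D+\mathbf 1_{D'}=\mathbf 1_C+\mathbf 1_{C'}$, a witness satisfies $V_t=V_{t-1}+\mathbb R\mathbf u_t$ with $\mathbf u_t=\mathbf 1_D\notin V_{t-1}$. In particular, $\dim V_t=q+t$.

We first count witnesses. Choose $q+t$ coordinates such that restriction to them is injective on $V_t$. A member of $F_t$ induces a partition of these coordinates into $q$ nonempty parts, and it is determined by that partition. The standard formula for Stirling numbers of the second kind gives
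$$|F_t|\le\sum_{1\le i_1\le\dots\le i_t\le q}i_1\cdots i_t\le q^{2t}\le W.$$
Hence there are at most $k^n(Wnk)^r$ witnesses.

Any $W$ consecutive swaps of a phase visit $W+1$ distinct partitions, and these include a witness. Indeed, let $P_0$ be the first of them, and let $P_t$ be the first one outside $F_{t-1}$.

Now fix a witness and put $\varphi_t=\mathrm{SSE}(P_0)-\mathrm{SSE}(P_t)$. By (1), Lemma 1 applies, with leading coefficient $1/|D|+1/|D'|\ge4/n$. Let $n_1,\dots,n_q$ be the sizes of the parts of $P_0$. The indicator vectors of these parts, together with $\mathbf u_1,\dots,\mathbf u_r$, are independent integer vectors. Their Gram determinant $n_1\cdots n_q\,\delta_1^2\cdots\delta_r^2$ is therefore at least 1. As $n_1\cdots n_q\le2^n$, we get $\delta_1\cdots\delta_r\ge2^{-n/2}$.

Take $\varepsilon=\sigma^2n^{-3}k^{-10r-2}$. The probability that some witness has $|\varphi_t|\le\varepsilon$ for all $t$ is at most
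$$k^n2^{n/2}\big(Wnk\sqrt{n\varepsilon}/\sigma\big)^r=k^n2^{n/2}k^{-3r^2}\le k^{-n}.$$
Outside this event, any $W$ consecutive swaps of a phase decrease SSE by more than $\varepsilon$. Then $T\le W(k+\sum_i\|\mathbf a_i\|^2/\varepsilon)$. Since $T\le k^n$ always, we obtain $\mathbb E\,T\le1+W(k+2nd/\varepsilon)$, which gives the stated bound. □

*Remark 1* Cuts only forbid some swaps, so Theorem 1 also bounds searches among the clusterings that satisfy a set of cuts. Without constraints, it improves the factor $k^{12kd}$ of Manthey and van Rhijn (2024) when $kd>\lceil\sqrt n\rceil$.

### 3.2 Constraints with few chains

A swap moves a set $U$ of patterns in one direction and a set $U'$ in the other. Its *signature* is $\mathbf 1_U-\mathbf 1_{U'}$, taken up to sign. The next proof uses the grid approximation of Manthey and van Rhijn (2024).

**Theorem 2** *Fix $k$ and $d$. Suppose that the signatures of all permitted swaps lie in a set of $\kappa\ge1$ vectors that does not depend on the noise. Then $\mathbb E\,T=O(n^{19}\kappa^4\sigma^{-4})$.*

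*Proof* Choose $R=O(n)$, with $R\ge1$, so that all data coordinates lie in $[-R,R]$ with probability at least $1-k^{-n}$. Call this event $\mathcal B$. Put $r=4kd$. Let $Z$ be the smallest total decrease of SSE in a run of $k^r$ swaps, with $Z=\infty$ if there is no such run.

Suppose that $\mathcal B$ holds and $Z\le\varepsilon\le1$, and consider a run attaining $Z$. The indicator vector of each cluster differs from its initial value by a vector in the span of the signatures used so far. If this span has dimension $t$, the labels of $t$ suitable patterns determine the clustering. The run visits more than $k^r$ clusterings, so the dimension reaches $r$. Let $\mathbf u_1,\dots,\mathbf u_r$ be the signatures of the first $r$ swaps that increase it.

We describe these $r$ swaps as follows.

- We round each coordinate of the initial cluster sums toward zero to a multiple of $\varepsilon$. There are at most $(3nR/\varepsilon)^{kd}$ outcomes.
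- For each $t$, we record $\mathbf u_t$, the two labels, and the two cluster sizes before the swap.
- For each $t$, we also record how the two indicator vectors before the swap differ from their initial values. Each difference lies in $\operatorname{span}(\mathbf u_1,\dots,\mathbf u_{t-1})\cap\{-1,0,1\}^n$, which has at most $3^r$ elements.

Let $\varphi_t$ be the decrease of SSE in swap $t$, computed from (1) with the rounded initial sums. Rounding changes each of the at most four relevant terms by at most $3dnR\varepsilon$. Thus $|\varphi_t|\le13dnR\varepsilon$.

For a fixed description, Lemma 1 applies with $V_0=\{\mathbf 0\}$, and $\delta_1\cdots\delta_r\ge1$ by integrality. Therefore
$$\Pr(\mathcal B,\ Z\le\varepsilon)\le\Big(\frac{3nR}{\varepsilon}\Big)^{kd}\Big(\kappa k^2(n+1)^29^r\,\frac{\sqrt{13dn^2R\varepsilon}}{\sigma}\Big)^{4kd}=(\Gamma\varepsilon)^{kd},$$
where $1\le\Gamma=O(n^{16}\kappa^4\sigma^{-4})$. Since $kd\ge2$, integration gives $\mathbb E[\mathbf 1_{\mathcal B}/Z]\le2\Gamma$. On $\mathcal B$ we have $T\le k^r(1+ndR^2/Z)$. The complement of $\mathcal B$ contributes at most 1 to $\mathbb E\,T$. □

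## 4 The lower bound

In Sect. 4.1 we build a deterministic instance in which the swaps must count in binary. In Sect. 4.2 we replace its triangles by long tubes. A tube has exponentially many partitions into three color classes, and no swap changes the partition. In Sect. 4.3 we choose these partitions so that random data reproduce the weights of the counter. Section 4.4 combines the three steps.

### 4.1 A counter

We use the labels $-,0,+$, identified with $-1,0,1$. Let $m\ge1$. The graph $H_0$ has vertices $p_0,b_0$, joined by an edge. For each *level* $i=1,\dots,m$, it also has vertices $p_i,q_i,b_i,u_i,z_i,e_i,y_i,g_i$ and the following edges:

- the triangles $u_iz_ie_i$ and $y_ig_ie_i$;
- the edges $p_ib_i,\ p_iq_i,\ q_iz_i,\ p_iy_i,\ u_ib_i$;
- the edges $z_ip_j$ and $g_ib_j$ for $0\le j<i$.

A swap, and its chain, are *admissible* if the swap gives no $p$ or $q$ the label $0$ and gives no $b$ or $e$ the label $-$. The weights are
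$$w(p_i)=5\cdot2^i,\quad w(u_i)=2,\quad w(g_i)=-2,\quad w(b_0)=-1,\quad w(b_i)=1\ \ (i\ge1),$$
and all other weights are zero. For a coloring $\chi$, put $\Phi(\chi)=\sum_vw(v)\chi(v)$. The *gain* of a swap is the increase of $\Phi$.

Bit $i$ is *off* if $(p_i,q_i,b_i)=(-,+,+)$ and *on* if $(p_i,q_i,b_i)=(+,-,0)$. For $i=0$ we omit $q_0$. Level $i$ is *at rest* if $(u_i,z_i,e_i,y_i,g_i)=(-,0,+,0,-)$. If all levels are at rest and every bit is on or off, the coloring is proper.

A *round* starts from such a coloring in which bit 0 is on and some bit is off. Let $i$ be the lowest bit that is off. The round passes through the seven *states* in the table. Vertices not shown keep their labels.

| State | $u_i,z_i,e_i,y_i,g_i$ | $p_i,q_i,b_i$ | $p_j,q_j,b_j$ for $0<j<i$ | $p_0,b_0$ | Next swap | Gain |
|---|---|---|---|---|---|---|
| 0 | $-,0,+,0,-$ | $-,+,+$ | $+,-,0$ | $+,0$ | $\{-,0\}$ on $u_i,z_i$ | 2 |
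| 1 | $0,-,+,0,-$ | $-,+,+$ | $+,-,0$ | $+,0$ | $\{0,+\}$ on $u_i,e_i,y_i,b_i$ | 1 |
| 2 | $+,-,0,+,-$ | $-,+,0$ | $+,-,0$ | $+,0$ | $\{-,+\}$ on $u_i,z_i,y_i,g_i$ and all $p_j,q_j$ with $j\le i$ | 2 |
| 3 | $-,+,0,-,+$ | $+,-,0$ | $-,+,0$ | $-,0$ | $\{0,+\}$ on $z_i,e_i,g_i$ and all $b_j$ with $j<i$ | $i$ |
| 4 | $-,0,+,-,0$ | $+,-,0$ | $-,+,+$ | $-,+$ | $\{-,0\}$ on $y_i,g_i$ | 2 |
| 5 | $-,0,+,0,-$ | $+,-,0$ | $-,+,+$ | $-,+$ | $\{0,+\}$ on $b_0$ | 1 |
| 6 | $-,0,+,0,-$ | $+,-,0$ | $-,+,+$ | $-,0$ | $\{-,+\}$ on $p_0$ | 10 |

Each listed set is connected, and all its outside neighbors have the third label. So each is a chain, and it is admissible. A round adds one to the binary number held in bits $1,\dots,m$. Starting with these bits off, we obtain $2^m-1$ rounds.

**Lemma 2** *In each state, every admissible swap other than the listed one has gain at most $-1$.*

*Proof* Undoing a listed swap has gain at most $-1$. We consider the three pairs of labels in turn.

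*Case 1: $\{-,0\}$.* An admissible chain contains no $p$, $q$, $b$ or $e$. It is therefore a pair $\{u_l,z_l\}$ or $\{y_l,g_l\}$ with $e_l=+$, and its gain is $\pm2$.

The pair $\{y_l,g_l\}$ gains only if $g_l=0$, which gives the listed swap of state 4. The pair $\{u_l,z_l\}$ gains only if $u_l=-$ and $z_l=0$. Admissibility then requires $q_l=+$ and $p_j=+$ for all $j<l$. So $l\ge1$ is the lowest index with $p_l=-$. In states 3–6 that index is 0. In states 0–2 it is $i$, and among these states $u_i=-$ only in state 0.

*Case 2: $\{-,+\}$.* An admissible chain contains no $b$ or $e$. If it contains one of $u_l,z_l,y_l,g_l$, then $e_l=0$. This happens only for $l=i$ in states 2 and 3, where the chain is the one listed for state 2.

Any other admissible chain is $\{p_l,q_l\}$ or $\{p_0\}$. It loses at least 10 unless $p_l=-$, in which case admissibility requires $b_l=0$. Outside the chain just considered, this occurs only for $l=0$ in state 6.

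*Case 3: $\{0,+\}$.* An admissible chain contains no $p$ or $q$. At a level at rest, $z_l,e_l,y_l$ lie in one chain with whichever of $p_l,q_l$ is labeled $+$, so this chain is not admissible. Level $i$ is away from rest only in states 1–4. There, those of $u_i,z_i,e_i,y_i,g_i$ that are labeled $0$ or $+$ lie in a single chain. It is the chain listed for state 1 in states 1 and 2, and the chain listed for state 3 in states 3 and 4.

Any other admissible chain is a single vertex $b_l$ with $p_l=-$. It loses 1 unless $l\ge1$ and $b_l=0$, or $l=0$ and $b_0=+$. Outside the chains just considered, this occurs only for $b_0$ in state 5. □

We now turn the counter into a clustering instance. Let $\Lambda=\sum_v|w(v)|\ge15$ and $M=\Lambda^2$. Form a graph $H$ from $H_0$ in three steps.

1. Add two triangles $f_-f_0f_+$ and $f'_-f'_0f'_+$, called *frames*, with $w(f_j)=w(f'_j)=jM$.
2. Join $f_0$ to every $p$ and $q$, and join $f_-$ to every $b$ and $e$.
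3. Complete each vertex of $H_0$ to a triangle with two new *pendant* vertices of weight zero.

The triangles from steps 1 and 3 are the *cells*. There are $h=8m+4$ of them, and they partition the vertices of $H$. For a coloring $\chi$ of $H$, let
$$Q(\chi)=\sum_j\Big(\sum_{v:\,\chi(v)=j}w(v)\Big)^2.$$
Call a proper coloring *regular* if $\chi(f_j)=\chi(f'_j)=j$ for all $j$ and its restriction to $H_0$ is a state of some round.

**Lemma 3** *At a regular coloring, every swap is of one of the following kinds, and a swap of kind (ii) exists.*

*(i) It changes only pendant vertices.*

*(ii) It fixes the frames, acts on $H_0$ as the listed swap, and raises $Q$ by at least 1.*

*(iii) It lowers $Q$ by at least 1.*

*Proof* Let $s_j$ be the total weight of the vertices of $H_0$ labeled $j$. As long as the frames keep their labels,
$$Q=8M^2+4M\Phi+\sum_js_j^2,\qquad 0\le\sum_js_j^2\le M.\tag{2}$$
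Pendant vertices create no connections between vertices of $H_0$. By step 2, a chain of $H_0$ extends to a chain of $H$ that avoids the frames exactly when it is admissible. For these chains the claim follows from (2) and Lemma 2.

A chain that meets a frame transposes two labels on exactly one frame. The contribution of the frames to the three sums then changes from $M(-2,0,2)$ to $M(-1,-1,2)$, $M(-2,1,1)$ or $(0,0,0)$. So $\sqrt Q$ falls from at least $\sqrt8M-\Lambda$ to at most $\sqrt6M+\Lambda$. This is a strict decrease, and $Q$ is an integer. □

**Proposition 1** *For $k=3$ and $n=24m+12$, there are $n$ integer points on a line, with cannot-links, for which $T_*\ge7(2^m-1)$.*

*Proof* Take $G=H$ and place the vertex $v$ at $w(v)$. Every feasible clustering has $h$ patterns in each cluster, so $\mathrm{SSE}=\text{const}-Q/h$. Start from a regular coloring in the first state of the first round. By Lemma 3, a complete run performs all $2^m-1$ rounds. □

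### 4.2 Tubes

Replace each cell $\tau=\{v_0,v_1,v_2\}$ by a *tube* with $\ell\ge h$ layers, where $\ell$ may depend on $\tau$. Its vertices are $(\tau,t,s)$ for $1\le t\le\ell$ and $s\in\mathbb Z_3$. Each layer is a triangle, and $(\tau,t,s)$ is joined to $(\tau,t+1,s)$.

At most $4m+2=h/2$ edges of $H$ leave a cell. Give each of them its own odd layer $t\le h$ in that tube. An edge from $v_s\in\tau$ to $v'_{s'}\in\tau'$, with assigned layers $t$ and $t'$, becomes an edge from $(\tau,t,s)$ to $(\tau',t',s')$. The resulting graph $\widetilde H$ has maximum degree at most 5.

A *twist* of a tube is a sequence $\rho_1,\dots,\rho_\ell\in\mathbb Z_3$ with $\rho_{t+1}\ne\rho_t$, whose first $h$ terms are $0,1,0,1,\dots,0,1$. Given a twist for each tube, define $\pi(\tau,t,s)=v_{s+\rho_t}$.

**Lemma 4** *If $\chi$ is a proper 3-coloring of $H$, then $\chi\circ\pi$ is a proper coloring of $\widetilde H$. Its chains are exactly the preimages of the chains of $\chi$.*

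*Proof* The map $\pi$ sends edges to edges. So $\chi\circ\pi$ is proper, and each of its chains is mapped into a chain of $\chi$. It remains to show that the preimage of a chain is connected.

A chain of $\chi$ meets a cell in zero or two vertices. The preimage of two vertices of a cell consists of two adjacent vertices in each layer. Two 2-subsets of $\mathbb Z_3$ always intersect, so an edge joins these pairs in consecutive layers. The preimage within a tube is therefore connected. Finally, every edge between cells is the image of an edge of $\widetilde H$. □

*Remark 2* Two consecutive layers form a triangular prism, a known example of a graph whose 3-colorings are not all connected by Kempe swaps (see Feghali et al. 2017). Restricting labels in order to build gadgets for Kempe swaps was used by Bonamy et al. (2020) for reachability questions.

### 4.3 Choosing the twists

We need a vector form of the random subset sum theorem of Lueker (1998). For completeness we give a proof, following the volume growth argument of that paper and of da Cunha et al. (2023).

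**Lemma 5** *For every dimension $\nu$ and every $\theta>0$ there is $\gamma>0$ such that the following holds for large $N$. Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^\nu$ be independent, with densities at least $\theta$ on $[-2,2]^\nu$. Then, with probability at least $1-e^{-\gamma N}$, every $\mathbf y$ with $\|\mathbf y\|_\infty\le\gamma N$ is within $e^{-\gamma N}$ of a subset sum in the maximum norm.*

*Proof* Let $B=[-1,1]^\nu$ and $0<\eta\le1$. Put $A_0=[-\eta,\eta]^\nu$ and $A_t=(A_{t-1}\cup(A_{t-1}+\mathbf x_t))\cap B$. Every point of $A_t$ is within $\eta$ of a subset sum. Let $\alpha_t$ be the fraction of the volume of $B$ that lies in $A_t$, and put $\beta=2^\nu\theta$.

Condition on $\mathbf x_1,\dots,\mathbf x_{t-1}$ and write $\alpha=\alpha_{t-1}$. Each point of $B\setminus A_{t-1}$ enters $A_t$ with probability at least $\beta\alpha$. So the increment $\alpha_t-\alpha$ has mean at least $\beta\alpha(1-\alpha)$. It also lies in $[0,\alpha]$, which gives $1/\alpha_t\le1/\alpha-(\alpha_t-\alpha)/(2\alpha^2)$. Hence the conditional mean of $1/\alpha_t-1$ is at most $(1-\beta/2)(1/\alpha-1)$. By induction,
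$$\mathbb E(1-\alpha_t)\le\mathbb E(1/\alpha_t-1)\le\eta^{-\nu}(1-\beta/2)^t.$$
If some point of $B$ is farther than $2\eta$ from all subset sums of the $t$ vectors, then $1-\alpha_t\ge(\eta/2)^\nu$. By Markov's inequality, this has probability at most
$$(2/\eta^2)^\nu(1-\beta/2)^t.\tag{3}$$

Divide the first half of the vectors into groups of a constant size $t_0$, chosen so that (3) is at most $1/2$ for $\eta=1/4$. By the Chernoff bound, with probability $1-e^{-\Omega(N)}$ at least $N/(8t_0)$ groups approximate every point of $B$ within $1/2$.

If $\|\mathbf y\|_\infty>1$, subtract from $\mathbf y$ such a group's approximation to $\mathbf y/\|\mathbf y\|_\infty$. This lowers the norm by at least $1/2$. For small $\gamma$, these groups thus bring every permitted $\mathbf y$ into $B$. To finish, apply (3) to the second half of the vectors with $\eta=e^{-\gamma N}/2$, and take $\gamma$ small enough. □

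Now let the vertices of a tube be perturbed patterns. Let $\omega$ be a primitive complex cube root of unity, and put
$$\boldsymbol\zeta_t=\sum_{s\in\mathbb Z_3}\omega^s\mathbf a_{(\tau,t,s)}\in\mathbb C^d=\mathbb R^{2d}.$$
These vectors are independent Gaussians. Each has covariance $\frac32\sigma^2I$ and a mean of norm at most $3\sqrt d$.

**Lemma 6** *There are $C,\gamma'>0$, depending only on $d$ and $\sigma$, with the following property. Let $\ell\ge Cm$, and let $\mathbf y\in\mathbb C^d$ satisfy $\|\mathbf y\|\le1$. With probability at least $1-e^{-\gamma'\ell}$, some twist satisfies*
$$\Big\|\sum_t\omega^{\rho_t}\boldsymbol\zeta_t-\mathbf y\Big\|\le e^{-\gamma'\ell}.$$

*Proof* Divide the layers after the first $h$ into $N=\lfloor(\ell-h)/3\rfloor$ triples and at most two remaining layers. Give triple $j$ the values $(r_j,r_j+1,r_j)$, where $r_0=1$ and $r_j\ne r_{j-1}$. Give the remaining layers any permitted values.

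The contribution of triple $j$ has mean $\omega^{r_j}\boldsymbol\mu_j$, where $\boldsymbol\mu_j$ does not depend on $r_j$ and $\|\boldsymbol\mu_j\|\le9\sqrt d$. If the increments $r_j-r_{j-1}=\pm1$ are independent and uniform, then $\mathbb E\,\omega^{r_j-r_l}=(-1/2)^{|j-l|}$. It follows that $\mathbb E\|\sum_j\omega^{r_j}\boldsymbol\mu_j\|^2=O(N)$. We fix a choice of the $r_j$, depending only on the means, for which this norm is $O(\sqrt N)$.

For this twist, $\mathbf Y=\sum_t\omega^{\rho_t}\boldsymbol\zeta_t$ is Gaussian. It has covariance $\frac32\sigma^2\ell I$ and a mean of norm $O(m+\sqrt N)$.

In any set of triples we may change the middle value to $r_j+2$, and the result is still a twist. For triple $j$ with middle layer $t$, this adds $\mathbf x_j=\omega^{r_j}(\omega^2-\omega)\boldsymbol\zeta_t$ to the sum. The vectors $\mathbf x_j$ satisfy Lemma 5 with $\nu=2d$ and $\theta=\theta(d,\sigma)$. Let $\gamma$ be the resulting constant.

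If $C$ is large, then $\|\mathbf Y\|\le\gamma N-1$ with probability $1-e^{-\Omega(\ell)}$. Lemma 5 covers all targets simultaneously, so we may apply it to the random target $\mathbf y-\mathbf Y$. □

### 4.4 Long runs on perturbed data

**Theorem 3** *Fix $k\ge3$, $d\ge1$ and $\sigma\in(0,1]$. There is $c>0$ such that, for every sufficiently large multiple $n$ of $k$, there is a $k$-colorable cannot-link graph $G_n$ on the $n$ patterns, without must-links, for which*
$$\Pr\big(T_*\ge2^{c\sqrt n}\big)\ge1-e^{-c\sqrt n}$$
*for every choice of means in $[0,1]^d$. The graph has maximum degree at most $3k-3$, and at most 5 when $k=3$.*

*Proof* Let $\lambda=1/\sum_{v\in H}|w(v)|$ and $\eta=\lambda^2/(20h)$. Both are at least $2^{-O(m)}$. Enlarge $C$ in Lemma 6 so that $e^{-\gamma'Cm}\le\eta$. Take $m=\lfloor c_0\sqrt n\rfloor$, where $c_0$ is so small that $n/k$ layers can be distributed over the $h$ tubes with at least $Cm$ in each. For $k=3$, let $G_n=\widetilde H$.

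For $k>3$, list all layers in any order. Add $k-3$ vertices to each layer, one for each of the $k-3$ further labels. Join a new vertex to all vertices in its own layer and in the neighboring layers of the list, except the new vertices with its own label. All degrees are then at most $3k-3$.

A further label and any other label always induce a connected subgraph. Swapping it only renames two clusters, so this swap never occurs in a run. The further clusters thus stay fixed and add a constant to SSE.

Apply Lemma 6 to each cell $\{v_0,v_1,v_2\}$ with the target $\lambda\sum_s\omega^sw(v_s)\,\mathbf e$, where $\mathbf e$ is the first unit vector. With probability at least $1-he^{-\gamma'Cm}$, we obtain twists that meet all the targets within $\eta$.

Let $\mathbf A_v$ be the sum of the patterns in $\pi^{-1}(v)$, and put $\mathbf E_v=\mathbf A_v-\lambda w(v)\mathbf e$. In each cell, $\sum_s\omega^s\mathbf A_{v_s}=\sum_t\omega^{\rho_t}\boldsymbol\zeta_t$, so $\|\sum_s\omega^s\mathbf E_{v_s}\|\le\eta$. Let $\bar{\mathbf E}_\tau$ be the average of the three vectors $\mathbf E_{v_s}$. Then
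$$\mathbf E_{v_s}-\bar{\mathbf E}_\tau=\tfrac23\operatorname{Re}\Big(\omega^{-s}\sum_{s'}\omega^{s'}\mathbf E_{v_{s'}}\Big),$$
and this vector has norm at most $\eta$.

Let $\chi$ be any proper 3-coloring of $H$. Each label occurs once in every cell. So cluster $j$ of $\chi\circ\pi$ has $n/k$ patterns, and their sum is
$$\mathbf S_j=\boldsymbol\Theta+\lambda\sum_{v:\,\chi(v)=j}w(v)\,\mathbf e+\boldsymbol\xi_j,\qquad\boldsymbol\Theta=\sum_\tau\bar{\mathbf E}_\tau,\qquad\|\boldsymbol\xi_j\|\le h\eta.$$
Neither $\boldsymbol\Theta$ nor $\sum_j\mathbf S_j$ depends on $\chi$. Hence $\sum_j\|\mathbf S_j\|^2$ and $\sum_j\|\mathbf S_j-\boldsymbol\Theta\|^2$ differ by a constant. The latter sum differs from $\lambda^2Q(\chi)$ by at most $2h\eta+3h^2\eta^2\le\lambda^2/4$. By (1),
$$\mathrm{SSE}(\chi\circ\pi)=\text{const}-\frac{k\lambda^2}{n}\big(Q(\chi)+\operatorname{err}(\chi)\big),\qquad|\operatorname{err}(\chi)|\le\tfrac14.\tag{4}$$

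Start from $\chi\circ\pi$, where $\chi$ is the initial coloring of Proposition 1. By Lemma 4, every run corresponds to a sequence of swaps in $H$. By (4), swaps of kind (iii) in Lemma 3 increase SSE, and swaps of kind (ii) decrease it. Swaps of kind (i) leave the state of the counter unchanged.

So a run can neither leave the sequence of states nor stop before the last round ends. Every complete run therefore has at least $7(2^m-1)$ swaps. □

**Corollary 1** *Fix $k\ge3$ and $d\ge1$, and let $n$ range over multiples of $k$. The smoothed complexity is $2^{\Theta(\sqrt n)}$, uniformly for $2^{-\sqrt n}\le\sigma\le1$. The same holds with $T_*$ in place of $T$.*

*Proof* The upper bound is Theorem 1. For the lower bound, use Theorem 3 with $\sigma=1$ and all means equal to zero. Scaling the data does not change the runs, so the same bound holds for every $\sigma$. □

## 5 Examples

In this section $k$ and $d$ are fixed.

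**Gaussian mixtures with correct constraints.** Let $k\ge3$. Take a proper $k$-coloring of $G_n$ as the true classes, and give each class its own mean. The classes have equal sizes, and every cannot-link joins different classes. The constant $\sigma$ may be as small as we like. So Theorem 3 applies to Gaussian mixtures of any fixed separation.

**Two clusters.** For $k=2$ the chains are the components of $G$, and each component has only one bipartition. Thus $\kappa\le n$, and Theorem 2 gives a polynomial bound for all constraints. The condition $k\ge3$ in Theorem 3 is therefore necessary.

**Sparse random constraints.** Let each pair of patterns be constrained independently with probability $\theta/n$, where $\theta<1$ is fixed. The type of each constraint is given by fixed class labels. With probability tending to 1, every component of the graph of constrained pairs has $O(\log n)$ patterns (Erdős and Rényi 1960). A signature is supported in one component, so $\kappa\le n3^{O(\log n)}$. For such constraints, the expectation of $T$ over the noise is polynomial in $n$ and $1/\sigma$.

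**Short chains.** An implementation may refuse to swap long chains. For graphs of bounded degree we can determine the effect of such a limit.

**Corollary 2** *Fix $k\ge3$, $d$, $\sigma$ and $\Delta\ge3k-3$. Consider cannot-link graphs of maximum degree at most $\Delta$, and permit only chains with at most $s$ vertices. For large $s$ and large multiples $n$ of $k$, the supremum of $\mathbb E\,T$ lies between $2^{\Omega(\min(s,\sqrt n))}$ and $n^{O(1)}2^{O(\min(s,\sqrt n))}$. It is polynomial in $n$ exactly when $s=O(\log n)$.*

*Proof* A connected set of at most $s$ vertices is the vertex set of a walk of length at most $2s$, and it has at most one bipartition. Hence $\kappa\le n2^{O(s)}$. Theorems 1 and 2 give the upper bound.

For the lower bound, keep the edges $z_ip_j$ and $g_ib_j$ of $H_0$ only for $j\ge i-2$. Perform the swaps of the table with $j$ restricted to this range, and omit the last two swaps when $i>2$. These are still admissible swaps with gain at least 1. A round now turns on the lowest off bit $i$, and turns off those of the bits $i-1,i-2$ that have positive index.

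Suppose that bit $i$ is off and all lower bits are on. Let $R_i$ be the number of rounds until all bits up to $i$ are on. Then $R_i=1+R_{i-1}+R_{i-2}$, with $R_0=R_{-1}=0$. So $R_m=2^{\Omega(m)}$.

Each of these swaps meets at most ten cells and no frame. Give every tube $\lceil Cm\rceil$ layers, except for one frame tube that takes all the remaining layers. Each swapped chain then has at most $20\lceil Cm\rceil$ vertices. Take $m$ to be a small constant multiple of $\min(s,\sqrt n)$, rounded down. By (2) and (4), the lifted swaps form a run with probability at least $1/2$. □

**Conclusion** For fixed $k\ge3$ and fixed dimension, cannot-links raise the smoothed complexity of swap search from polynomial to $2^{\Theta(\sqrt n)}$, and no pivot rule removes the increase. Our lower bound uses an initial clustering that depends on the perturbed data. We do not know whether it persists when the start is fixed in advance. We also leave open the upper bounds for the cluster-dependent metrics allowed by Xia (2008).
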